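# Strategy Proof Facility Location at Limited Locations in Euclidean Space: Grids or Local Dictators

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a line, limiting where a facility may go costs a deterministic strategy proof mechanism at most a factor of 3 in total distance. We identify the limits for which this remains true in higher dimensions. Suppose $n$ agents may be anywhere in Euclidean space $\mathbb R^d$, and one facility must go in a closed set $F$. If $F$ is a grid, that is, a product of subsets of orthogonal axes, then a median mechanism 3-approximates the optimal total distance. For every other $F$, every deterministic strategy proof mechanism has ratio at least $n/2-1$. The bound rises to $n-1$ if $F$ is bounded, and to a tight $2n-1$ if $F$ is finite. These bounds follow from a structure theorem. A deterministic strategy proof mechanism with bounded range either has a local dictator, or has a grid as its range and is, apart from ties, a generalized median in each coordinate. The theorem assumes neither anonymity, continuity nor Pareto optimality.

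## 1 Introduction

Facilities can seldom be built just anywhere. Walsh [22] asked what such limits cost a strategy proof mechanism. For the total distance on a line, the answer is reassuring: the feasible location nearest the median agent is always a 3-approximation.

Many of the motivating constraints, however, concern a map. One example in [22] is a school that must lie within 500m of a bus stop. On a map, the feasible set is then a union of discs. One might hope to take the median in each coordinate and round it to a feasible point, or else to design a mechanism for the particular set at hand.

We show that no deterministic strategy proof mechanism achieves a ratio sublinear in $n$ unless the feasible set is a grid. The excluded sets include a disc, any finite union of discs, a rectangular town with a lake inside, and the plane with one open disc removed. Table 1 summarizes the bounds. Throughout, there is one facility and agents may be anywhere in $\mathbb R^d$.

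| feasible set | lower bound | upper bound |
|---|---|---|
| grid | 3 (if $F$ is not convex and $n$ is even) | 3 |
| finite, not a grid | $2n-1$ | $2n-1$ |
| bounded, not a grid | $n-1$ | $2n-1$ |
| unbounded, not a grid | $n/2-1$ | $2n-1$ |

*Table 1. Best approximation ratio of the total distance for deterministic strategy proof mechanisms. Each bound holds for every closed set of the given kind.*

We also identify the mechanisms that perform well. For any closed feasible set, including $\mathbb R^d$ itself, a deterministic strategy proof mechanism with ratio below $n/2-1$ is, apart from ties, a generalized median in each coordinate of some orthonormal basis.

## 2 Related work

Approximate mechanism design for facility location began with Procaccia and Tennenholtz [18]. On the line, Moulin [15] characterized generalized medians, and Massó and Moreno de Barreda [14] treated ranges with gaps. Feldman, Fiat and Golomb [8] proved the tight ratio of 3 for candidates on a line. Walsh [22] and Tang *et al.* [21] considered further objectives and two facilities. In higher dimensions, Sui and Boutilier [20] studied approximate strategy proofness under constraints.

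For unrestricted locations, Kim and Roush [13] characterized the continuous and anonymous strategy proof mechanisms in the plane. The ratio of the coordinate-wise median is analysed in [10, 11]. The closest recent work is by Jia [12], who proves this median optimal among anonymous mechanisms, and asymptotically optimal among all deterministic ones. Jia also shows that anonymous, translation equivariant mechanisms with bounded individual influence use one orthonormal frame, and asks for characterizations without translation equivariance. Limited locations generally rule out translation equivariance. A non-convex range also rules out continuity [17].

Border and Jordan [7] and Barberà, Massó and Serizawa [5] characterize mechanisms on product ranges and on full dimensional compact ranges respectively. They demand strategy proofness for non-Euclidean preferences too, so their results do not give lower bounds here. Particular finite sets are covered by the Gibbard–Satterthwaite theorem [9], by linked domains [3], and by voting under constraints [4]. Rectangles also appear as an exception to dictatorship for obnoxious facilities in polygons [16].

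We borrow the method of option sets [6], the aim of first showing that only peaks matter [23], and the convexity of indirect utility [19].

## 3 Formal background

There are $n\ge2$ agents at points $x_1,\dots,x_n$ of $\mathbb R^d$, where $d\ge 2$. The feasible set $F\subseteq\mathbb R^d$ is closed and non-empty. A mechanism is a map $f:(\mathbb R^d)^n\to F$. It is *strategy proof* iff $|f(x)-x_i|\le|f(x_i',x_{-i})-x_i|$ always holds. It is *onto* iff its range is $F$, and *anonymous* iff it is symmetric in the agents. Approximation ratios are measured against the best point of $F$, so a mechanism with a finite ratio is onto.

Agent $i$ is a *local dictator* iff there are distinct $a,b\in F$ such that the outcome is $a$ when $i$ reports $a$ and all others report $b$, and is $b$ when $i$ reports $b$ and all others report $a$.

A point is *regular* for a closed set $A$ iff it has a unique nearest point $P_A(x)$ in $A$. We call $P_F(x)$ the *peak* of $x$. A profile is regular iff all its points are regular for $F$. The function
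$$\varphi_A(x)=\max_{a\in A}\big(x\cdot a-\tfrac12|a|^2\big)=\tfrac12\big(|x|^2-\operatorname{dist}(x,A)^2\big)$$
is convex. It is differentiable exactly at the regular points, with gradient $P_A$. Thus almost every point is regular, and $P_A$ is continuous on regular points. For compact $A$, let $h_A(u)=\max_{a\in A}u\cdot a$. Its subdifferential at $u$ is the face of $\operatorname{conv}A$ in direction $u$.

The set $F$ is a *grid* iff $F=F_1\times\dots\times F_d$ in some orthonormal basis. Let $t_i^j$ be the point of $F_j$ nearest to coordinate $j$ of $x_i$, with ties broken downwards. A GenMedian\* mechanism has coordinates
$$f^j(x)=\max_{S\subseteq N}\ \min\big(\{z^j_S\}\cup\{t_i^j:i\in S\}\big),$$
where $N=\{1,\dots,n\}$, $z^j_S\in F_j\cup\{\pm\infty\}$, $z^j_\emptyset=-\infty$ and $z^j_N=\infty$. The Median\* mechanism takes the lower median of the $t_i^j$ in each coordinate. These mechanisms are onto. They are strategy proof because they are so in each coordinate, and squared distance is additive over coordinates.

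We use one standard fact throughout. Switching agents one at a time to a common report $y$ never moves the outcome of a strategy proof mechanism further from $y$. So a group with a common report acts as one strategy proof agent. Moreover, $f(y,\dots,y)$ is a nearest point to $y$ in the range, and hence the range is closed.

The *option set* of an agent is the set of outcomes it can obtain given the other reports. We call a closed set $A\subseteq F$ a *summand* of $F$ iff $\varphi_F-\varphi_A$ is convex.

**Lemma 1.** *Let $A$ be a summand of $F$.*

*(a) If $x$ is regular for $F$, then it is regular for $A$ and $P_A(x)=P_A(P_F(x))$.*

*(b) $P_A$ is 1-Lipschitz on $F$.*

*(c) $|b-P_A(a)|\le|b-a|$ for all $a\in F$ and $b\in A$.*

*(d) If $F$ is compact, then $h_F-h_A$ is convex, and $\nabla h_A(u)=P_A(\nabla h_F(u))$ whenever $\nabla h_F(u)$ exists.*

**Proof:** (a) If a sum of two convex functions is differentiable at a point, or affine on a segment, then so is each of them. Hence $\varphi_A$ is affine on $[x,P_F(x)]$ and differentiable at both ends. Its gradient at one end is then a subgradient at the other.

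(b) Let $a,a'\in F$, $q=P_A(a)$ and $q'=P_A(a')$. At any $z$, the function $\varphi_F$ exceeds its tangent at $a$ by at most $|z-a|^2/2$. The same therefore holds for $\varphi_A$, so
$$\varphi_A(a')+q'\cdot(z-a')\le\varphi_A(z)\le\varphi_A(a)+q\cdot(z-a)+\tfrac12|z-a|^2 .$$
Put $z=a+q'-q$, and add the inequality with $a$ and $a'$ exchanged. This gives $|q-q'|^2\le(q-q')\cdot(a-a')$.

(c) The convex function $\varphi_F-\varphi_A$ vanishes at $b$. Its tangent at $a$ takes the value $(|b-P_A(a)|^2-|b-a|^2)/2$ there.

(d) We have $h_A(u)=\lim_{R\to\infty}\varphi_A(Ru)/R$, which gives convexity. Take regular points $z_R$ with $z_R/R\to u$. Then $P_F(z_R)\to\nabla h_F(u)$ and $P_A(z_R)\to\nabla h_A(u)$. Now apply (a) and (b). ⋄

## 4 Two agents, any range

Let $g(x,y)$ be a strategy proof mechanism for two agents with range $G$. Write $A(y)$ and $B(x)$ for the option sets of the first and second agent. When we discuss $g$, regular means regular for $G$, and $P=P_G$.

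**Theorem 1.** *(a) For regular $x$ and $y$, the sets $A(y)$ and $B(x)$ are summands of $G$.*

*(b) If regular points $x,x',y',y$ lie in this order on a line, possibly coinciding, then the four outcomes form a rectangle:*
$$g(x,y)+g(x',y')=g(x,y')+g(x',y),$$
$$\big(g(x',y)-g(x,y)\big)\cdot\big(g(x,y')-g(x,y)\big)=0 .$$

**Proof:** For $a\in G$ we have $|g(a,y)-y|\le|a-y|$ and $|g(x,y)-x|\le|g(a,y)-x|$. So $g$ is locally bounded. Put
$$p=\tfrac12|g|^2,\qquad \varphi=x\cdot g-p=\varphi_{A(y)}(x),\qquad \psi=y\cdot g-p=\varphi_{B(x)}(y).$$
For each $x$, we have $g=\nabla_y\psi$ for almost every $y$. Thus $\varphi$ is measurable in $y$ and continuous in $x$, and so jointly measurable. The set where $\nabla_x\varphi$ fails to exist is then null, and $g=\nabla_x\varphi$ elsewhere. Hence $g$ is measurable, and $\nabla_x\varphi=g=\nabla_y\psi$ as distributions. In particular, $J=\partial_xg$ and $J'=\partial_yg$ are symmetric and positive semidefinite.

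Apply $\partial_{y_k}\partial_{x_j}$ to the identity $\psi=\varphi+(y-x)\cdot g$. This gives $\sum_l(y_l-x_l)\,\partial_{y_k}\partial_{x_j}g_l=0$. By the symmetry of $J'$,
$$\big((y-x)\cdot\nabla_y\big)J=0. \tag{1}$$
That is, $J(x,x+\lambda v)$ does not depend on $\lambda>0$.

(a) As distributions in $(x,v)$,
$$\partial_x\big[g(x,x+\lambda v)\big]=(J+J')(x,x+\lambda v)\succeq J(x,x+v).$$
For regular $x$ we have $P(x)\in B(x)$, so $g(x,x+\lambda v)\to P(x)$ as $\lambda\to0$. By bounded convergence, $D^2\varphi_G(x)\succeq J(x,y)$. So $A(y)$ is a summand for almost every $y$. Symmetrically, $B(x)$ is a summand for almost every $x$.

Now let $y$ be any regular point. Take regular $y_m\to y$ such that each $A(y_m)$ is a summand. Lemma 1, applied to $B(x)$, gives $g(x,y_m)\to g(x,y)$ for almost every $x$. The continuous function $\varphi_G-\varphi_{A(y)}$ is thus almost everywhere a limit of convex functions, and so is convex. The argument for $B(x)$ is the same.

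(b) Since $\nabla_xp=Jx$, equation (1) also holds with $\nabla_xp$ in place of $J$. Let $\hat g=(g,p)$. The map $(z,v,s,t)\mapsto(z+sv,z+tv)$ is a submersion on $s<t$. Pulling back (1) gives $\partial_s\partial_t\,\hat g(z+sv,z+tv)=0$ there. Hence
$$\hat g(x,y)+\hat g(x',y')=\hat g(x,y')+\hat g(x',y)$$
for almost every ordered collinear quadruple. By (a) and Lemma 1, $g$ is continuous on regular pairs, so this holds for every regular such quadruple. The first component says that the outcomes form a parallelogram. The second then says that its sides are orthogonal. ⋄

Part (a) extends to any number of agents.

**Theorem 2.** *Let $f$ be strategy proof and onto. If some reports are fixed at regular points, the range left to the remaining agents is a summand of $F$. Consequently, for regular profiles $x$ and $x'$,*
$$|f(x)-f(x')|\le\sum_i|P_F(x_i)-P_F(x_i')| .$$

**Proof:** Fix one report and treat the other agents as a group. The group's option set is their whole remaining range, and is a summand by Theorem 1. Regular points stay regular for this range, and a summand of a summand is a summand. We can therefore repeat the argument. The inequality follows from Lemma 1(a) and (b), changing one report at a time. ⋄

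## 5 Two agents, bounded range

Suppose now that $G$ is compact. We show that one agent has very little influence on the shape of the other's option set.

Let $H(u)=h_G(u)+h_G(-u)$. Call $u\neq0$ *generic* iff $H$ is differentiable at $u$, and then write $v(u)=\nabla h_G(u)$. This is the limiting peak of an agent who moves off in direction $u$. By Lemma 1(d), for regular $x$ and $y$,
$$g(v(u),y)=\nabla h_{A(y)}(u),\qquad g(x,v(u))=\nabla h_{B(x)}(u).$$

Any collinear quadruple becomes regular after an arbitrarily small translation, and outcomes depend continuously on peaks. So we may send points to infinity in Theorem 1(b). Put $c(u)=g(v(u),v(-u))$. The quadruple $y+Ru,\,y,\,y,\,y-Ru$ gives
$$\nabla h_{A(y)}(u)+\nabla h_{B(y)}(-u)=P(y)+c(u). \tag{2}$$
When $u=x-y$ is generic, the quadruple $x+Ru,\,x,\,x,\,y$ gives
$$g(x,y)=P(x)+\nabla h_{A(y)}(x-y)-\nabla h_{A(x)}(x-y). \tag{3}$$

Take the inner product of (2) with $u$. This shows that the following convex functions do not depend on the regular point $y$:
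$$X(u)=h_{A(y)}(u)+(h_G-h_{B(y)})(-u)-u\cdot P(y),$$
$$Y(u)=(h_G-h_{A(y)})(u)+h_{B(y)}(-u)+u\cdot P(y).$$
They satisfy $X+Y=H$. For generic $u$, we have $\nabla X(u)=c(u)-v(-u)$ and $\nabla Y(u)=v(u)-c(u)$.

Call a great circle of directions *good* iff almost all its points are generic. We name its points by angles, and use only arcs shorter than $\pi$ with generic ends. For $I=[\theta,\theta']$, put
$$\alpha(I)=v(\theta')-g(v(\theta),v(\theta')),\qquad \beta(I)=g(v(\theta),v(\theta'))-v(\theta).$$
Four rays within an open half circle meet a common line. Moving this line to infinity shows that Theorem 1(b) holds for the reports $v(\theta_1),\dots,v(\theta_4)$ whenever the angles are generic and $\theta_1\le\dots\le\theta_4<\theta_1+\pi$. By continuity it also holds when $\theta_4=\theta_1+\pi$.

So $\alpha(I)$ is the change in outcome when the first agent crosses $I$ and the second is at any generic angle in $[\theta',\theta+\pi]$. Likewise $\beta(I)$ is the change when the second agent crosses $I$ and the first is in $[\theta'-\pi,\theta]$. Therefore
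$$\alpha(I)\cdot\beta(I')=0\quad\text{if $I$ precedes $I'$ within a half circle.} \tag{4}$$
Across $I$, the vector $v$ changes by $\alpha(I)+\beta(I)$, and $c$ changes by $\alpha(I)+\beta(I+\pi)$. Hence the changes in the two gradients are
$$\Delta_I\nabla X=\alpha(I)-\alpha(I+\pi),\qquad \Delta_I\nabla Y=\beta(I)-\beta(I+\pi). \tag{5}$$

**Lemma 2.** *Suppose the faces of $\operatorname{conv}G$ in directions $\pm u$ are segments of positive length parallel to $e$, and those in directions $\pm u'$ are segments of positive length parallel to $e'$. Suppose also that $u\cdot e'\ne0$ and $u'\cdot e\ne0$. If $X$ is not differentiable at $u$ and $Y$ is not differentiable at $u'$, then $e\cdot e'=0$.*

**Proof:** As $u\cdot e=0$, the vectors $u$ and $u'$ are independent. Consider the circle through the directions $u_1=u$, $u_2=u'$, $u_3=-u$ and $u_4=-u'$. Its tangent at $u_k$ is not orthogonal to the face at $u_k$. So the faces just before and just after $u_k$ converge to the two ends $v_k^-$ and $v_k^+$ of that face. The subdifferentials of $X$ and $Y$ at $u_k$ are points or segments parallel to this face, and are approached in the same way.

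Almost every rotation of the circle is good. Take good circles converging to it, with arcs $I_k$ around the images of the $u_k$ such that $I_{k+2}=I_k+\pi$. Let the arcs shrink slowly enough that the gradients of $h_G$, $X$ and $Y$ at their ends tend to the one-sided limits just described. Then $\alpha(I_k)$ and $\beta(I_k)$ tend to
$$\alpha_k=v_k^+-g(v_k^-,v_k^+),\qquad\beta_k=g(v_k^-,v_k^+)-v_k^- .$$
The point $g(v(\theta),v(\theta'))$ is furthest in direction $\theta$ in a set containing $v(\theta')$. So $g(v_k^-,v_k^+)$ lies in the face at $u_k$. Thus $\alpha_k$ and $\beta_k$ are parallel to that face, and they are not both zero.

By (4), $\alpha_k\cdot\beta_{k+1}=0$, with indices modulo 4. By (5) and our hypothesis on $X$ and $Y$, we have $\alpha_1\ne\alpha_3$ and $\beta_2\ne\beta_4$.

Suppose $e\cdot e'\neq0$. Then $\alpha_k\ne0$ forces $\beta_{k+1}=0$, which forces $\alpha_{k+1}\ne0$. Some $\alpha_k$ is non-zero, so going round the circle makes every $\beta_k$ zero. This contradicts $\beta_2\neq\beta_4$. ⋄

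We need two standard facts about functions of locally bounded variation, such as gradients of convex functions.

* **Slicing** [2, Section 3.11]. The restriction of such a function to almost every line with direction $\tau$ has locally bounded variation. Its derivative measure in direction $\tau$ is the integral over these lines of the one-dimensional derivative measures. The same holds for the total variations of these measures.
* **Jumps** [1; 2, Sections 3.7 and 3.9]. The set $\Sigma$ where a convex function $H$ is not differentiable is countably $(d-1)$-rectifiable. At $\mathcal H^{d-1}$-almost every $u\in\Sigma$, the subdifferential is a segment, with unit direction $e(u)$ and length $\rho(u)$. The restriction of $D^2H$ to $\Sigma$ is $\rho\,ee^{\mathsf T}\mathcal H^{d-1}$. Off $\Sigma$, the measure $D^2H$ vanishes on sets of $\sigma$-finite $\mathcal H^{d-1}$ measure.

**Theorem 3.** *If $G$ is compact and $y,y'$ are regular, then there are an orthonormal basis $E$, a vector $\ell$ and reals $\rho_e$ such that*
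$$h_{A(y)}(u)-h_{A(y')}(u)=\ell\cdot u+\sum_{e\in E}\rho_e|e\cdot u| .$$

**Proof:** Call the left side $w(u)$. By (2),
$$w(u)=h_{B(y)}(-u)-h_{B(y')}(-u)+u\cdot(P(y)-P(y')). \tag{6}$$
It follows that $\Phi+w$ and $\Phi-w$ are convex when $\Phi$ is any of $X$, $Y$, $h_G(u)$ or $h_G(-u)$. In particular, wherever $w$ is not differentiable, none of these four functions is. There are three steps.

*Step 1: along a circle.* Take an open half of a good circle. Suppose two functions $a$ and $b$ of its arcs satisfy $a(I)\perp b(I')$ whenever $I$ precedes $I'$. Let $U_\theta$ be the span of the $a(I)$ with $I$ ending at or before $\theta$. This subspace grows with $\theta$, so it changes at most $d$ times. On an open interval where it is constant, $a(I)\perp b(I')$ for all arcs $I$ and $I'$, in either order.

By (4), this observation applies to the four pairs
$$(\alpha,\beta),\quad(\alpha(\cdot+\pi),\beta(\cdot+\pi)),\quad(\beta(\cdot+\pi),\alpha),\quad(\beta,\alpha(\cdot+\pi)).$$
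By (5), all but finitely many points of the half circle then have a neighbourhood in which the increments of $\nabla X$ lie in one subspace, and those of $\nabla Y$ lie in its orthogonal complement.

*Step 2: $D^2w$ is carried by the set $\Sigma$ where $H$ is not differentiable.* Let $\mu$ be the trace of $D^2H$. Let $M_X$, $M_Y$ and $W$ be the densities of $D^2X$, $D^2Y$ and $D^2w$ with respect to $\mu$.

Fix a direction $\tau$. Almost every line with this direction projects radially onto half of a good circle, and our gradients are constant along rays. By Step 1, the derivative measure of $(\nabla X,\nabla Y)$ along the line has a density whose two components are orthogonal, except at finitely many atoms. These atoms lie in $\Sigma$. Slicing therefore gives $(M_X\tau)\cdot(M_Y\tau)=0$ at $\mu$-almost every point outside $\Sigma$.

Summing over an orthonormal basis of directions $\tau$ gives $\operatorname{tr}(M_XM_Y)=0$. Both matrices are positive semidefinite, so their ranges are orthogonal. Since $M_X\pm W\succeq0$ and $M_Y\pm W\succeq0$, the range of $W$ lies in both ranges. Hence $W=0$ almost everywhere outside $\Sigma$.

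*Step 3: the jumps are orthogonal.* Apply the fact about jumps to $H$ and to $H+w$. With Step 2, it gives $D^2w=\rho\,ee^{\mathsf T}\mathcal H^{d-1}$, for a signed density $\rho$, on a set $\Sigma'\subseteq\Sigma$. At each $u\in\Sigma'$, the function $w$ is not differentiable and $\partial H(u)$ is a segment parallel to $e(u)$. The faces of $\operatorname{conv}G$ at $\pm u$ are thus both segments of positive length parallel to $e(u)$.

Fix $u\in\Sigma'$. The restriction of $H$ to the hyperplane $e(u)^\perp$ is differentiable almost everywhere. So almost every $u'\in\Sigma'$ with $u'\cdot e(u)=0$ has $e(u')$ parallel to $e(u)$. By Fubini's theorem, almost every pair $u,u'\in\Sigma'$ with non-parallel directions satisfies the hypotheses of Lemma 2.

The essential values of $\pm e(u)$ are therefore mutually orthogonal. In an orthonormal basis containing them, $D^2w$ is diagonal. So $w$ is a sum of functions of single coordinates. As $w$ is positively homogeneous, it has the stated form. ⋄

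## 6 Many agents, characterization

Call a mechanism *pair bounded* iff any two agents can reach only a bounded set of outcomes when the other reports are fixed at regular points. This is automatic if $F$ is bounded. Call a vector-valued function of several points *coordinate-wise* iff each of its coordinates depends only on the same coordinate of these points.

**Theorem 4.** *Let $f$ be strategy proof, onto and pair bounded. There are compact sets $C_1,\dots,C_n\subseteq F$ such that, on regular profiles,*
$$f(x)=\sum_iP_{C_i}(x_i)+\gamma(x),$$
*where $\gamma$ is coordinate-wise in some orthonormal basis. Moreover, $C_i$ is the option set of agent $i$ whenever the other agents all report the same point of $C_i$.*

**Proof:** All reports in this proof are regular for $F$. By Theorem 2, they are also regular for the range of any two agent mechanism obtained by fixing the other reports.

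*Step 1: edge lengths.* Let $e$ be a unit vector, identified with $-e$. For almost every $u\in e^\perp$, the face of a compact convex set in direction $u$ is a point or a segment parallel to $e$. Let $\lambda_{i,e}(x_{-i})$ be the essential infimum of the length of this face for the convex hull of the option set of agent $i$.

Fix the reports of all agents except $i$ and $k$. This gives a mechanism $g$ as in Section 5, with $i$ as the first agent. For almost every $u\in e^\perp$, the face of $\operatorname{conv}G$ is a possibly degenerate segment $[v^-,v^+]$ parallel to $e$. Approach $u$ through generic directions along $\pm e$. By Lemma 1(d), the face of $\operatorname{conv}A(y)$ is parallel to $e$ and has ends $g(v^\pm,y)$.

The length of this face is therefore 2-Lipschitz in the peak of $y$. Also, $g(v^+,y)-g(v^-,y)$ is the gradient of $\varphi_{B(v^+)}-\varphi_{B(v^-)}$, and is parallel to $e$ for every regular $y$. So that function and its gradient depend only on $e\cdot y$. We conclude that $\lambda_{i,e}$ is continuous and depends only on the numbers $e\cdot x_k$.

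A term $\rho_e|e\cdot u|$ in Theorem 3 adds $2\rho_e$ to almost all of these lengths, and terms in other directions add nothing. So Theorem 3 reads
$$h_{A(y)}(u)-h_{A(y')}(u)=(\ell(y)-\ell(y'))\cdot u+\tfrac12\sum_e\big(\lambda_{i,e}(y)-\lambda_{i,e}(y')\big)|e\cdot u|, \tag{7}$$
where the fixed reports are suppressed and at most $d$ terms are non-zero. The linear term is the odd part of the left side. This is why it has the form shown, with $\ell$ continuous.

*Step 2: one basis for all agents.* Call $e$ *active* iff some $\lambda_{i,e}$ is not constant. If $\lambda_{i,e}$ varies with the report of $k$, then by (6), $\lambda_{k,e}$ varies with the report of $i$. So for an active $e$, at least two agents $i$ have $\lambda_{i,e}$ positive somewhere.

Let $e$ and $e'$ be distinct active directions. Choose agents $i\ne j$ and profiles $z,z'$ with $\lambda_{i,e}(z_{-i})>0$ and $\lambda_{j,e'}(z'_{-j})>0$. For each $k\ne i,j$, choose a regular $x_k$ with $e\cdot x_k=e\cdot z_k$ and $e'\cdot x_k=e'\cdot z_k'$. By Fubini's theorem this is possible after a small perturbation of $z$ and $z'$, which preserves both inequalities.

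Fix these reports and consider the mechanism for $i$ and $j$. The function $h_{A(z_j)}$ is not differentiable at almost every $u\in e^\perp$, so neither are $h_G$ and $X$. Likewise, using $B(z_i')$, neither $h_G$ nor $Y$ is differentiable at almost every $u'\in e'^\perp$. Almost every choice of $u$ and $u'$ meets the hypotheses of Lemma 2, so $e\perp e'$. We extend the active directions to an orthonormal basis.

*Step 3: interactions are coordinate-wise.* Return to any two agents $i$ and $k$. Substituting (7) in (3) gives
$$g(x,y)=P(x)-\ell(x)+\ell(y)+\tfrac12\sum_e\big(\lambda_{i,e}(y)-\lambda_{i,e}(x)\big)\operatorname{sgn}\big(e\cdot(x-y)\big)\,e .$$
The coefficient of the sign vanishes when $e\cdot x=e\cdot y$. So both sides are continuous, and the formula holds for all regular $x$ and $y$. In a mixed difference
$$g(x,y)-g(x',y)-g(x,y')+g(x',y'),$$
the first three terms of the formula cancel. Every mixed difference is thus a coordinate-wise function of $x,x',y,y'$ and the fixed reports.

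*Step 4: the sets $C_i$.* Now let $g(x,y)$ be the outcome when agent $i$ reports $x$ and all others report $y$. For $y\in F$, the set $A(y)$ is compact and contains $y$.

We claim that $b\in A(y)$ implies $A(b)\subseteq A(y)$. Let $a\in A(b)$ and $a'=g(a,y)$. Lemma 1(c), applied to $A(y)$, gives $|b-a'|\le|b-a|$. But $a'\in B(a)$, and $a=g(a,b)$ is the unique nearest point to $b$ in $B(a)$. So $a=a'\in A(y)$.

Any chain of sets $A(y)$ has a common point $b$ by compactness, and $A(b)$ lies in all of them. By Zorn's lemma there is a minimal set $C_i=A(m_i)$. Then $A(b)=C_i$ for every $b\in C_i$.

*Step 5: the sum.* Fix $a\in F$. Move from the profile $(a,\dots,a)$ to $x$ one agent at a time. If all the others were at $m_i$, the move of agent $i$ would change the outcome by $P_{C_i}(x_i)-P_{C_i}(a)$. The actual change differs from this by a sum of $n-1$ mixed differences. Step 3 completes the proof. ⋄

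If $C_i$ has two or more points, then agent $i$ is a local dictator. This gives the main characterization.

**Theorem 5.** *Let $f$ be strategy proof and onto. Suppose that $F$ is bounded or, more generally, that $f$ is pair bounded. If $f$ has no local dictator, then $F$ is a grid and $f$ agrees with a GenMedian\* mechanism on all regular profiles.*

**Proof:** Each $C_i$ is a point, so $f$ is coordinate-wise. So is $\nabla\varphi_F(y)=f(y,\dots,y)$. Hence $\varphi_F$, and with it $\operatorname{dist}(\cdot,F)^2$, is a sum of functions of single coordinates. The set $F$ of minimizers of the latter is therefore a product $F_1\times\dots\times F_d$.

The rest follows Moulin's argument [15]. By Theorem 2, we need only consider reports in $F$. An option set is then a product of closed sets $A_j\subseteq F_j$. By Lemma 1(c), no point of $F_j\setminus A_j$ lies between two points of $A_j$. So, as a function of any one agent's coordinate $t$, the value $f^j$ has the form $\max(l,\min(t,r))$. We can take $l$ and $r$ to be its limits as $t$ goes to the two ends of $F_j$.

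These limits take values in $F_j\cup\{\pm\infty\}$, and have the same form in each remaining variable. Expanding one variable at a time gives the max-min formula. Finally, $f^j$ is monotone and $f^j(t,\dots,t)=t$, so we may set $z^j_N=\infty$ and $z^j_\emptyset=-\infty$. ⋄

The word "local" cannot be dropped. Take $F=\{(0,0),(2,0),(0,2),(2,2),(1,3)\}$, which is not a grid, and fix the tie-breaking. If the peak of agent 1 is one of the upper three points, choose it. Otherwise let agent 2 choose between this peak and the point directly above it. Depending on the height of agent 2, agent 1 gets its nearest point either in $F$ or among the upper three. The mechanism is strategy proof and onto, yet no agent always gets its peak.

## 7 Many agents, distance approximations

### 7.1 Total distance

On a grid, the ratio of 3 known for the line survives in every dimension. As in [11], we sum an inequality for single agents.

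**Theorem 6.** *On any grid, the Median\* mechanism 3-approximates the optimal total distance.*

**Proof:** Translate so that the outcome is $0$. Let $b\ne0$ be any other feasible point, and scale so that $|b|=1$. For an agent at $x$, form $q$ from $b$ by keeping the coordinates with $x^jb^j\le(b^j)^2/2$ and setting the others to zero. Put $s=|q|^2$ and $r=|b-x|$.

In each coordinate, at least half the agents weakly prefer the median $0$ to $b^j$, and so keep that coordinate. Hence $s$ averages at least $1/2$ over the agents.

We have $(b-x)\cdot q\ge s/2$, so $2r\ge\sqrt s\ge s$. Since $2q-b$ is a unit vector, we also have $(b-x)\cdot b\ge s-r$. This gives $|x|^2\le(1+r)^2-2s$. Now
$$(3r+1-2s)^2-\big((1+r)^2-2s\big)=(2r-s)(4r+2-4s)\ge0,$$
and $3r+1-2s\ge0$. Thus $|x|\le3r+1-2s$. Summing over the agents gives the result. ⋄

The lower bound for the line [8] carries over to every grid with a gap.

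**Theorem 7.** *On a grid that is not convex, every deterministic strategy proof mechanism has ratio at least $1+2\lfloor n/2\rfloor/\lceil n/2\rceil$ for the total distance. This is 3 for even $n$.*

**Proof:** We may assume that the mechanism is onto. Take $a,b\in F$ that differ in one coordinate, at the two ends of a gap. Their midpoint $z$ has exactly $a$ and $b$ as its nearest feasible points. Split the agents as evenly as possible between $a$ and $b$.

By Theorem 2, the outcome does not change as the first group moves from $a$ towards $z$. This group can always obtain $b$, so the outcome is at least as near to $z$ as $b$ is. It is therefore $a$ or $b$. By symmetry, suppose it is $a$. As the first group approaches $z$, comparing $a$ with $b$ gives the bound. ⋄

For all other feasible sets, the ratio is linear in the number of agents.

**Theorem 8.** *Let $f$ be a deterministic strategy proof mechanism with ratio $\rho$ for the total distance.*

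*(a) If $\rho<n/2-1$, or if $F$ is bounded and $\rho<n-1$, then $F$ is a grid and $f$ agrees with a GenMedian\* mechanism on all regular profiles.*

*(b) If $F$ is finite and not a grid, then $\rho\ge2n-1$.*

*For every $F$, a dictatorship has ratio at most $2n-1$.*

**Proof:** We may assume that $\rho$ is finite, so $f$ is onto.

(a) A local dictator at $a$, with all other agents at $b$, gives a ratio of at least $n-1$. So there is none, and Theorem 5 settles the bounded case.

Suppose $\rho<n/2-1$, and fix $a\in F$. If two agents could obtain some $b\ne a$ while the others report $a$, they would obtain it by both reporting $b$. That profile has ratio at least $(n-2)/2$. So the two agents can obtain only $a$. By Theorem 2, if the others instead make regular reports $x_k$, every outcome the two can obtain is within $\sum_k|P_F(x_k)-a|$ of $a$. Thus $f$ is pair bounded, and Theorem 5 applies.

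(b) Some $C_i$ in Theorem 4 has at least two points, since otherwise the proof of Theorem 5 makes $F$ a grid. Let $a,b$ be a closest pair in $C_i$, and scale so that $|a-b|=2$. Put agent $i$ just on $a$'s side of their midpoint, and everyone else at $b$. The outcome is $a$. As agent $i$ approaches the midpoint, the total distance to $a$ tends to $2n-1$, while that to $b$ tends to 1.

Finally, suppose we choose a feasible point nearest to agent 1, and let $o$ be optimal. Agent 1 travels at most $|x_1-o|$. Each other agent $k$ travels at most $|x_k-o|+2|x_1-o|$. The sum is at most $2n-1$ times the optimum. ⋄

For the description of mechanisms in (a), the threshold $n/2-1$ is within 2 of the best possible. Take $F=\mathbb R^2$, $n\geq3$, and two orthonormal bases at $45^\circ$ to each other. Return the coordinate-wise median of the first three reports, using the first basis if they are in anticlockwise order and the second otherwise.

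Fix two of these reports. In either basis, the median projects the third report onto a box that has the fixed reports as a diagonal, and keeps it on the same side of that diagonal. The option set thus consists of half of each box. Each point in the half on the far side from the agent is no nearer than its projection onto the diagonal, which lies in both halves. So the mechanism is strategy proof. Its option sets are not all boxes, so it is not a GenMedian\* mechanism.

Let $m$ be the outcome and $o$ the optimum. In each coordinate, two of the three agents are at least as far from $o$ as $m$ is. Their three distances to $o$ therefore sum to at least $2|m-o|$. Hence the ratio is at most $n/2+1$.

### 7.2 Maximum distance

The calculation at the end of Theorem 8 shows that a dictatorship 3-approximates the maximum distance for any $F$. For this objective, the distinction between grids and other sets appears once we require anonymity.

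**Theorem 9.** *For bounded $F$, an anonymous, deterministic and strategy proof mechanism with a finite ratio for the maximum distance exists iff $F$ is a grid. The same holds for the total distance. On any grid, Median\* has ratio at most $1+2\sqrt2$ for the maximum distance.*

**Proof:** Suppose $f$ is anonymous and strategy proof, and $f(a,b,\dots,b)=a$. Moving agents $3,\dots,n$ to $a$ leaves the outcome at $a$. Exchanging agents 1 and 2 then gives $f(b,a,\dots,a)=a$. So there is no local dictator. A finite ratio makes $f$ onto, and Theorem 5 makes $F$ a grid.

Conversely, Median\* is anonymous, and Theorem 6 covers the total distance. In the proof of that theorem, let $b$ be optimal for the maximum distance. Some agent has $s\ge1/2$, and so has $r\ge1/(2\sqrt2)$. The distance from the outcome to $b$ is thus at most $2\sqrt2$ times the optimal maximum distance. The triangle inequality gives the bound. ⋄

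This contrasts with the line, where an anonymous mechanism achieves ratio 3 on both objectives whatever the feasible set [8, 22].

## 8 Conclusions

For one facility, with agents anywhere in Euclidean space, the shape of the feasible set decides how well deterministic strategy proof mechanisms can approximate the total distance. Grids permit a ratio of 3 in every dimension. Every other closed set forces a ratio linear in $n$, and on every other finite set no such mechanism beats a dictatorship.

Three questions remain. We have not determined which of the sums in Theorem 4 are strategy proof when there are local dictators. The exact linear ratio for infinite sets that are not grids is open. Finally, our proofs use distant agents, and confining the agents to a bounded region may admit further feasible sets.
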